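# Market-Assisted Cloud Inference with Exact Participation: A Horizon-Free Competitive Ratio and Its Optimal Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cloud service buys pretrained models in repeated auctions, hosts an ensemble, and owes each model provider a minimum number of wins. The mechanism of Zhang, Jiao, Zhu, Lin, and Zhang for this problem has a competitive ratio that grows with the horizon $T$, and it may miss the quotas by $O(T^{2/3})$. We give a polynomial-time mechanism that meets every quota on every run, is truthful in every auction, and has a ratio bounded independently of $T$ and of the number of data samples. For the underlying bidding problem, with bids in $[L,U]$ and $\theta=U/L$, the ratio tends to $(1+\theta)/2$ when each auction has one winner, or when the budget is constant and the quotas are equal or small. We prove that this value is optimal, even among randomized mechanisms with sublinear quota violation. The upper bound prices each provider against a regularized offline solution of past auctions. The lower bound uses a martingale construction that is strictly harder than the classical $1/e$ instance of online matching.**

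***Index Terms*—Online Optimization, Auction, Competitive Ratio, Long-Term Constraints, Ensemble Learning.**

## I. Introduction

An inference service can cope with concept drift by combining models bought from outside providers. Zhang et al. [1] formulate this as online social cost minimization. In each time slot, the service runs an auction under a budget, hosts some of the winning models, and predicts with their weighted average. Each provider must also win a prescribed number of auctions over the horizon.

The main guarantee of [1], its Theorem 4, is a competitive ratio $\max\{r_1,r_2\}$. The term $r_1$ grows with the number of samples. The term $r_2=\rho(1+1/k)(\mathcal R^T\theta_2+1)$ has constants $\rho,k,\theta_2$ and a regret bound $\mathcal R^T$ of order at least $T^{2/3}$. The participation constraint is satisfied only up to $O(T^{2/3})$ in expectation. Two challenges stand in the way of a sharp result.

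The first is the comparator. The offline optimum can concentrate a provider's wins in the slots where that provider is cheap. Regret against per-slot minimizers does not control this advantage.

The second is the shared deadline. A mechanism that falls behind must buy expensive bids, and these purchases fill the quotas of providers who may become cheap later. One forced purchase can therefore cause another.

Existing research does not resolve this combination. Online search and its extensions [3]–[6] treat a single long-term constraint. Online matching [7], [8] treats many capacities but may leave them unfilled. For the bidding problem, the only horizon-free ratio we know in prior work is the trivial value $\theta$, attained by any fixed feasible schedule.

Our mechanism maintains a *shadow plan*, which is a regularized offline solution of the auctions seen so far. A provider receives a higher credit when its wins lag behind this plan. Each auction minimizes cost net of these credits, and a short randomized phase completes the quotas.

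We prove the following results.

1. The mechanism has zero violation and a horizon-free ratio for the full social cost (Theorem 4). It needs no assumption on the variation of the inputs and no strict feasibility.
2. In the bidding problem, its regret against the true offline optimum is at most $(U-L)(\frac12+\chi)K+O(\sqrt T)$, where $K$ is the total quota (Theorem 1). The explicit parameter $\chi$ is zero for single-winner auctions, and for equal quotas under a constant budget.
3. The constant $\frac12$ is optimal (Theorem 5).

## II. Model and Problem Formulation

### A. System Modeling

**Model Auctions:** There are $N$ providers and $T$ slots. In slot $t$, provider $n$ bids $c_n^t$, and at most $Q^t$ bids can win. Provider $n$ must win at least $K_n=\lceil T\phi_n\rceil$ times. Write
$$K=\sum_nK_n,\qquad K_+=\max_nK_n,\qquad Q_+=\max_tQ^t,\qquad Q_-=\min_tQ^t .$$

**Models and Costs:** At least $W$ models must be hosted in each slot. Hosting the service's own model costs $e^t\ge0$. Hosting model $n$ costs $v_n^t$, and downloading it costs $u_n^t$. The indicator $\Delta_n^t$ equals one if model $n$ is unchanged from the previous slot. Put $\tilde v_n^t=v_n^t+u_n^t(1-\Delta_n^t)$.

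**Ensemble Learning:** Samples arrive one at a time. The service predicts a convex combination of the hosted models' outputs, sees the label, and incurs squared loss. Outputs and labels lie in $[0,1]$.

**Assumptions:** The horizon, quotas, and integer budgets are known in advance and are feasible. We have $K\ge1$, $N\ge W-1$, and $Q^t\ge\max\{1,W-1\}$. Known bounds satisfy
$$0<L\le c_n^t\le\bar c,\qquad 0\le\tilde v_n^t\le\bar v,\qquad 0\le u_n^t\le\bar u .$$
Set $U=\bar c+\bar v>L$ and $\theta=U/L$. The bids and costs of a slot are revealed before its decision. They may be arbitrary, but they do not depend on the mechanism's random bits.

### B. Problem Formulation and Algorithmic Challenges

**Social Cost Minimization:** Binary variables $x_n^t,y_n^t,z^t$ indicate buying model $n$, hosting it, and hosting the service's own model. Define
$$f^t(x,y,z)=\sum_n(c_n^tx_n+\tilde v_n^ty_n)+e^tz,$$
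$$C_{\rm sys}=\sum_tf^t(x^t,y^t,z^t)+\sum_{t,n}\Delta_n^tu_n^t[y_n^t-y_n^{t-1}]^+ .$$
Let $C_{\rm inf}$ be the total inference loss. The problem $\mathbb P_0$ of [1] minimizes $C=C_{\rm sys}+C_{\rm inf}$ subject to
$$y_n^t\le x_n^t,\qquad \sum_ny_n^t+z^t\ge W,\qquad \sum_nx_n^t\le Q^t,\qquad \sum_tx_n^t\ge K_n. \tag{1}$$
Let $\mathrm{OPT}$ be the offline minimum of $C_{\rm sys}$ under (1).

The *bidding problem* is the case $W=1$, $e^t=0$, $\bar v=\bar u=0$, with no inference loss. It is the problem $\mathbb P_1$ of [1] with no hosted purchases. Put
$$D=U-L\ \text{ in the bidding problem},\qquad D=U\ \text{ otherwise}.$$

**Credited Wins:** We credit exactly $K_n$ wins to each provider $n$. Credited sets, and vectors of counts, involve only providers with $K_n\ge1$. For such vectors, write $\mathbf K=(K_n)_n$ and
$$|a|=\sum_na_n,\qquad \langle a,b\rangle=\sum_n\frac{a_nb_n}{K_n},\qquad \|a\|^2=\langle a,a\rangle .$$

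A *slot decision* is a binary $(x,y,z)$ with $y\le x$, $\sum_ny_n+z=W$, and $\sum_nx_n\le Q^t$. For a set $A$ with $|A|\le Q^t$, let $F^t(A)$ be the least value of $f^t$ over slot decisions that buy every member of $A$. The *gain* of $A$ is
$$G^t(A)=\frac{F^t(\emptyset)+U|A|-F^t(A)}{D}.$$
If the sets $A^1,\dots,A^T$ contain each $n$ exactly $K_n$ times, then
$$\sum_tF^t(A^t)=\sum_tF^t(\emptyset)+UK-D\sum_tG^t(A^t). \tag{2}$$

**Lemma 1** *If $n\notin A$ and $|A|<Q^t$, then $0\le G^t(A\cup\{n\})-G^t(A)\le1$.*

*Proof.* In the bidding problem, adding $n$ raises $F^t$ by $c_n^t\in[L,U]$. In general, $F^t$ is monotone, so it suffices to bound the increase by $U$. Take an optimal decision for $A$ that does not already buy $n$. If it has spare budget, also buy $n$. Otherwise it buys some $m\notin A$. Replace $m$ by $n$, including in the hosted set if $m$ is hosted. The cost rises by at most $c_n^t+\tilde v_n^t\le U$. □

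**Algorithms Roadmap:** The remaining task is to collect large gains while filling every quota on time. Algorithm 1 does this in a main phase, and Algorithm 2 in a closing phase. Algorithm 3 computes payments. Algorithm 4 hosts the models and makes predictions.

## III. Bid Selection and Payment Allocation

Let $\Lambda^t=\sum_{\tau>t}Q^\tau$ be the capacity remaining after slot $t$. Put $P_0=Q_+K_+$ if $Q_+\ge2$, and $P_0=1$ if $Q_+=1$. The main phase ends at the largest $T_0\ge0$ with $\Lambda^{T_0}\ge P_0$. Define
$$P=\Lambda^{T_0},\qquad H=\frac{P}{Q_-},\qquad \chi=\frac1{2K}\min\Big\{P,\ \sum_nK_n\big([1-K_n/H]^+\big)^2\Big\}\le\frac12 .$$

For a constant budget $Q\ge2$, we have $P=QK_+$ and $H=K_+$. Thus $\chi=0$ for equal quotas, and $\chi\le QK_+/(2K)$ in general. For $Q=1$, we have $H=1$ and $\chi=0$ for all quotas.

The slot $T_0$ always exists under a constant budget. If uneven budgets give $\Lambda^0<P_0$, we credit wins by any fixed feasible schedule, choose a cheapest slot decision for each credited set, and set $\chi=\frac12$.

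### A. Algorithm 1: Selecting Bids with Shadow Credits

For $0\le t\le T_0$, a *$t$-plan* consists of distributions of sets $B^1,\dots,B^t$ with $|B^\tau|\le Q^\tau$, together with a real vector $d$ satisfying
$$\sum_{\tau\le t}E[\mathbf 1_{B^\tau}]\le d\le\mathbf K,\qquad |d|\ge K-\Lambda^t+Q_+ . \tag{3}$$
Plans exist: take empty sets and $d=\mathbf K$, using $\Lambda^t\ge P\ge Q_+$. With $\eta=1/\lceil\sqrt{K/N}\rceil$, define
$$\Psi^t(w)=\max_{t\text{-plans}}\Big\{\sum_{\tau\le t}E[G^\tau(B^\tau)]-\langle w,d\rangle-\frac\eta2\|d\|^2\Big\}. \tag{4}$$

Let $w^t$ count the credited wins after slot $t$, with $w^0=0$. Provider $n$ is *full* at slot $t$ if $w_n^{t-1}=K_n$. A set $A$ is *admissible* if it contains no full provider and
$$j^t\le|A|\le Q^t,\qquad\text{where } j^t=K-|w^{t-1}|-\Lambda^t .$$

> **Algorithm 1: Main Phase** (slot $t\le T_0$)
> 1. Let $d^t$ be the vector $d$ of a plan attaining $\Psi^{t-1}(w^{t-1})$.
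> 2. Set the credits $\pi_n^t=U-D(w_n^{t-1}-d_n^t)/K_n$.
> 3. Collect the bids. Choose a slot decision and an admissible subset $A^t$ of its winners that minimize $f^t(x,y,z)-\sum_{n\in A^t}\pi_n^t$.
> 4. Set $w^t=w^{t-1}+\mathbf 1_{A^t}$.

Equivalently, $A^t$ maximizes $G^t(A)-\langle w^{t-1}-d^t,\mathbf 1_A\rangle$ over admissible sets. When a purchase is forced, the credits steer it toward providers that the shadow plan has already used.

### B. Algorithm 2: Completing the Quotas

We use dependent rounding [13]. Given a bipartite graph with edge values in $[0,1]$, it rounds the values to $\{0,1\}$ in polynomial time. It preserves each edge's expectation, and it always rounds each vertex's total to its floor or ceiling.

> **Algorithm 2: Closing Phase**
> 1. After slot $T_0$, set $r=\mathbf K-w^{T_0}$.
> 2. Apply dependent rounding to the values $r_nQ^t/P$ on the provider–slot pairs with $t>T_0$. This gives sets $A^t$.
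> 3. In each slot $t>T_0$, choose a cheapest slot decision that buys $A^t$.

### C. Algorithm 3: Allocating Payment

> **Algorithm 3: Threshold Payments**
> 1. Let $V$ be the optimal value of the current slot's minimization.
> 2. Let $V_{-n}$ be its value when $x_n=0$ is imposed, or $+\infty$ if that is infeasible.
> 3. Pay each winner $\min\{\bar c,\ c_n^t+V_{-n}-V\}$. Pay nothing to the others.

### D. Regret and Fit Analysis

As in [1], the fit is $\mathrm{Fit}^T=\|(T\phi_n-E\sum_tx_n^t)_n^+\|_2$. Define
$$\Gamma=\Big(\frac12+\chi\Big)K+\sqrt{NK}+N+Q_+ .$$

**Theorem 1** *Algorithms 1 and 2 run in polynomial time and credit each provider exactly $K_n$ times on every run, so $\mathrm{Fit}^T=0$. For any sets $B^1,\dots,B^T$ with $|B^t|\le Q^t$ that contain each $n$ at most $K_n$ times,*
$$\sum_tG^t(B^t)-E\sum_tG^t(A^t)\le\Gamma .$$

*Proof.* See Appendix A. □

### E. Economic Properties Analysis

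As in [1], utility is measured within one auction. It equals payment minus true cost for a winner, and zero otherwise. True costs lie in $[L,\bar c]$.

**Theorem 2** *In each auction, for every history and every outcome of the random bits, bidding the true cost maximizes utility and gives nonnegative utility.*

*Proof.* See Appendix B. □

## IV. Model Hosting and Ensemble Learning

### A. Algorithm 4: Hosting and Exponential Weights

> **Algorithm 4: Inference** (slot $t$)
> 1. Host the $W$ models specified by the slot decision, with equal initial weights.
> 2. For each sample, predict their normalized weighted average.
> 3. After seeing the label, multiply each model's weight by $\exp(-\ell/2)$, where $\ell$ is its squared loss.

### B. Loss and Competitiveness Analysis

Let $C_{\rm inf}^{t*}$ be the loss in slot $t$ of the best single hosted model. The next bound is standard for exp-concave losses [15].

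**Theorem 3** $C_{\rm inf}\le\sum_tC_{\rm inf}^{t*}+2T\ln W$.

*Proof.* See Appendix C. □

Our benchmark is $C^*=\mathrm{OPT}+\sum_tC_{\rm inf}^{t*}$. Its loss term refers to the models that the mechanism hosts, as in the proof of [1, Theorem 4]. Its first term is at most the system cost of the offline optimum of $\mathbb P_0$, which is the term used in [1].

**Theorem 4** *The mechanism always satisfies (1), and*
$$E[C]\le E[C^*]+D\,\Gamma+(W\bar u+2\ln W)\,T .$$
*With $\kappa=\max\{K/T,\,W-1\}$, it follows that $E[C]\le R\cdot E[C^*]$, where*
$$R=1+\frac DL\Big(\frac12+\chi+\frac{\sqrt{NK}+N+Q_+}{K}\Big)+\frac{W\bar u+2\ln W}{L\kappa}.$$

*Proof.* See Appendix D. □

For fixed $N$, $Q_+$, and thresholds $\phi_n$, the fraction inside the parentheses is $O(T^{-1/2})$. Hence $R$ is bounded independently of the horizon and the sample counts. In the bidding problem,
$$R=\frac{1+\theta}2+(\theta-1)\chi+O(T^{-1/2}).$$

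## V. Lower Bounds

**Theorem 5** *Fix integers $J\ge2$ and $Q,m\ge1$. Consider the bidding problem with budget $Q$, $N=QJ!$, $T=mJ!$, and $K_n=m$ for all $n$. Take any randomized online mechanism that respects the budget and satisfies $\sum_n[m-E\sum_tx_n^t]^+\le S$ on every input. Then some input with bids in $\{L,U\}$ has $\mathrm{OPT}=LK$ and*
$$E[C]\ge LK+(U-L)\Big(\frac12-\frac1{2J}\Big)K-2US .$$

*Proof.* See Appendix E. □

By Cauchy–Schwarz, a bound on $\sqrt N\,\mathrm{Fit}^T$ is a valid choice of $S$. Letting first $m$ and then $J$ grow, and using Theorem 4, gives the optimal ratio.

**Corollary 1** *For every constant budget, consider the bidding problem with equal thresholds and mechanisms with $\mathrm{Fit}^T=o(T)$. The optimal competitive ratio as $T\to\infty$, in the worst case over markets, is exactly $(1+\theta)/2$. For budget one, the same holds with arbitrary thresholds. Our mechanism attains this ratio with zero violation.*

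For comparison, take budget one and two-valued bids, and suppose unmet quotas could be bought at price $U$ after the deadline. The problem would then be online $b$-matching, where the optimal loss fraction for large capacities is $1/e$ [7], [8]. Theorem 5 exceeds this at $J=4$, where it gives $3/8$.

The downloading term in Theorem 4 is also necessary in any bound that is independent of $N$.

**Proposition 1** *Let $Q\ge W$ and $\epsilon,\bar u>0$. There is a market with zero quotas and $\bar v=\bar u$ in which, for arbitrarily large $T$, every online mechanism has $E[C_{\rm sys}]\ge\mathrm{OPT}+(1-\epsilon)W\bar uT$ on some input.*

*Proof.* See Appendix F. □

## VI. Discussions

### A. The Constant in the Earlier Ratio

One might try to remove the growth of $r_2$ in [1] by taking $\theta_2=1/\mathrm{OPT}$. Theorem 5 shows that the resulting bound cannot hold in general.

Lower the thresholds in its construction by a factor $1-\delta$. The constraints become strictly feasible, the per-slot fractional minimizers used in [1] are constant, and $\rho=1$. That reading would therefore give the ratio $1+1/k+o(1)$. Theorem 5 with $S=\delta K+o(T)$ instead forces
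$$1+(\theta-1)\frac{J-1}{2J}-2\theta\delta-o(1),$$
which is larger for small $\delta$ and large $\theta$.

### B. Large Hosting and Downloading Costs

With spare budget, the dependence on $\bar v$ and $\bar u$ can be replaced by the ratio of any hosting rule.

**Corollary 2** *Let $Q^t=Q>W$ and $K\le(Q-W)T$. Suppose an online rule buys at most $W$ models per slot and is $\alpha$-competitive, with additive constant $a_0$, for the system cost without quotas. Then an online algorithm satisfies (1) and*
$$E[C_{\rm sys}]\le(\alpha+1)\mathrm{OPT}+\frac WQ\bar cK+(\bar c-L)\Gamma'+a_0,$$
*where $\Gamma'$ is $\Gamma$ for budget $Q-W$.*

*Proof.* See Appendix G. □

For $W=1$, unchanged models, and fixed downloading prices, hosting is a task system on a weighted star. There, $\alpha=O(\log N)$ is attainable [16]. We do not claim truthfulness for this variant.

### C. Remaining Gaps

With several winners per slot and unequal large quotas, or with varying budgets, we do not determine how much of $\chi$ is necessary. When $\chi=0$, the quota part of the ratio for $\mathbb P_0$ is $1+\theta/2$, which exceeds our lower bound by $\frac12$. The downloading and quota terms are shown to be necessary separately, not jointly. We also do not treat bidders who plan across auctions, or a loss benchmark that chooses the hosted models in hindsight.

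## VII. Related Work

**Auctions with Long-Term Constraints:** The model and the form of the benchmark come from [1], whose bid selection builds on the saddle-point method of [2]. Our payment rule is the usual threshold rule for single-parameter bidders [14].

**Online Search with Deadlines:** For one quota, the optimal minimization ratio is of order $\sqrt\theta$ in the divisible or large-quota regime [3], [4]. Lechowicz et al. [5], [6] add switching costs and multidimensional decisions, still under one long-term constraint. Theorem 5 shows that many quotas sharing a budget force a linear dependence on $\theta$.

**Online Matching:** Pricing a capacity by its fill level is the idea behind water-filling [8]; see [19] for a recent minimax analysis. Consulting an offline solution of past requests goes back to metric matching [9], [10] and the work function algorithm [11]. Metric transportation has its own tight bounds [17], which rely on the triangle inequality. Chang et al. [18] obtain a ratio of $\frac12$ for maximum-weight perfect matching with i.i.d. arrivals, a different guarantee from our additive bound for adversarial inputs. The quadratic smoothing in (4) is standard [12].

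To our knowledge, the potential built from (4), its exchange argument, and the construction in Theorem 5 are new.

## VIII. Conclusion

Exact participation, truthful auctions, and a horizon-free competitive ratio can be achieved together in polynomial time. For the bidding problem with single-winner auctions, or with equal quotas under a constant budget, the optimal ratio is $(1+\theta)/2$. Allowing sublinear violation does not improve it.

## Appendix

### A. Proof of Theorem 1

Lemma 1 gives $0\le G^t(B)\le|B|$. If $\Lambda^0<P_0$, the gain difference is therefore at most $K\le\Gamma$. Assume from now on that $\Lambda^0\ge P_0$.

**Lemma 2** *Let $t\le T_0$, and suppose $K-|w^{t-1}|\le\Lambda^{t-1}$. For every $B$ with $|B|\le Q^t$, some admissible $A$ satisfies*
$$G^t(A)-\langle w^{t-1}-d^t,\mathbf 1_A\rangle\ge G^t(B)-\langle w^{t-1},\mathbf 1_B\rangle .$$

*Proof.* Write $w=w^{t-1}$, $d=d^t$, $j=j^t$, and $\delta_n=(w_n-d_n)/K_n$. The hypothesis gives $j\le Q^t$.

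Remove the full providers from $B$, and call the result $B_1$. Each removal lowers $G^t$ by at most one and lowers $\langle w,\mathbf 1_B\rangle$ by exactly one. Since $G^t$ is monotone, it suffices to find an admissible $A\supseteq B_1$ with
$$\sum_{n\in A\setminus B_1}\delta_n\le\sum_{n\in B_1}\frac{d_n}{K_n}. \tag{5}$$

If $|B_1|\ge j$, take $A=B_1$. Otherwise $j\ge1$, and (3) for $(t-1)$-plans gives
$$|d|\ge K-\Lambda^{t-1}+Q_+\ge K-\Lambda^t=|w|+j>|w|. \tag{6}$$
Call $n$ *behind* if $w_n<d_n$. Such a provider is not full and has $\delta_n<0$. By (6), at least one exists.

Add behind providers to $B_1$ until the size reaches $j$ or none remain. If the size reaches $j$, then (5) holds. This always happens when $Q_+=1$.

In the remaining case, $Q_+\ge2$, and we obtain a set $B_2$ containing every behind provider. Put $q=j-|B_2|\ge1$. Let $Z$ be the set of non-full providers outside $B_2$, so $\delta_n\ge0$ on $Z$. With $r_n=K_n-w_n$ and $\Lambda^t\ge Q_+K_+\ge jK_+$, we have
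$$\sum_{n\in Z}r_n\ge\Lambda^t+j-|B_2|K_+\ge qK_+ .$$
The weights $\xi_n=qr_n/\sum_{i\in Z}r_i$ therefore sum to $q$ and satisfy $\xi_n\le r_n/K_+\le1$. In particular, $|Z|\ge q$.

Form $A$ by adding to $B_2$ the $q$ members of $Z$ with the smallest $\delta_n$. Then
$$
\begin{aligned}
\sum_{n\in A\setminus B_2}\delta_n
&\le\sum_{n\in Z}\xi_n\delta_n
\le\frac1{K_+}\sum_n[w_n-d_n]^+\\
&\le\frac1{K_+}\sum_n[d_n-w_n]^+
\le\sum_{n\text{ behind}}(-\delta_n)\\
&\le\sum_{n\in B_1}\frac{d_n}{K_n}-\sum_{n\in B_2\setminus B_1}\delta_n .
\end{aligned}
$$
The second inequality uses $r_n\le K_n$, and the third uses (6). The last holds because every behind provider lies in $B_2$. This proves (5). □

**Step I: Feasibility.** Initially $K\le\Lambda^0$. By Lemma 2 and induction, an admissible set exists in every main-phase slot, and $K-|w^t|\le\Lambda^t$ is preserved.

At the start of Algorithm 2, $|r|\le P$. The values $r_nQ^t/P$ are at most one. For $Q_+\ge2$ this follows from $P\ge Q_+K_+$, and for $Q_+=1$ it follows from $r_n\le P$. Their total is $r_n$ at provider $n$ and at most $Q^t$ at slot $t$. Dependent rounding thus fills each quota exactly and respects each budget.

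**Step II: The potential.** Let $\Phi^t=\Psi^t(w^t)+\frac12\|w^t\|^2$, so $\Phi^0\le0$. Fix $t\le T_0$, and write $w=w^{t-1}$ and $a=\mathbf 1_{A^t}$.

Delete the last slot from a $t$-plan and replace $d$ by $d-E[\mathbf 1_{B^t}]$. By (3), the result is a $(t-1)$-plan, and $\|d\|$ does not increase. Hence
$$
\begin{aligned}
\Psi^t(w+a)
&\le\Psi^{t-1}(w+a)+\max_{|B|\le Q^t}\{G^t(B)-\langle w+a,\mathbf 1_B\rangle\}\\
&\le\Psi^{t-1}(w+a)+G^t(A^t)-\langle w-d^t,a\rangle .
\end{aligned}\tag{7}
$$
The second line uses $a\ge0$, Lemma 2, and the choice of $A^t$.

Plans form a convex set, and the objective in (4) is linear apart from $-\frac\eta2\|d\|^2$. Thus a $(t-1)$-plan with vector $d$ has objective at most $\Psi^{t-1}(w)-\frac\eta2\|d-d^t\|^2$ at $w$. Subtracting $\langle a,d\rangle$ and maximizing over $d$ gives
$$\Psi^{t-1}(w+a)\le\Psi^{t-1}(w)-\langle a,d^t\rangle+\frac{\|a\|^2}{2\eta}. \tag{8}$$
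Combining (7) and (8) with the expansion of $\|w+a\|^2$ yields
$$\Phi^t-\Phi^{t-1}\le G^t(A^t)+\frac12\Big(1+\frac1\eta\Big)\|a\|^2 .$$
Since $\sum_{t\le T_0}\|\mathbf 1_{A^t}\|^2=\sum_nw_n^{T_0}/K_n\le N$, we conclude that
$$\Phi^{T_0}\le\sum_{t\le T_0}G^t(A^t)+\frac N2\Big(1+\frac1\eta\Big). \tag{9}$$

**Step III: Comparison in the main phase.** Now write $w=w^{T_0}$ and $r=\mathbf K-w$. For the comparator in the theorem, let $\sigma=\sum_{t>T_0}\mathbf 1_{B^t}$. Then $\sigma\le\mathbf K$ and $|\sigma|\le P$.

The vector $\mathbf K-\sigma$ dominates the comparator's main-phase counts, and its total is at least $K-P$. Because $P\ge Q_+$, we can raise it by a total of at most $Q_+$ to a vector $d\le\mathbf K$ with $|d|\ge K-P+Q_+$. Together with $B^1,\dots,B^{T_0}$, this is a $T_0$-plan. It satisfies
$$\langle w,d\rangle\le\langle w,\mathbf K-\sigma\rangle+Q_+,\qquad \|d\|^2\le K .$$
Our choice of $\eta$ gives $\frac\eta2K+\frac N2(1+1/\eta)\le\sqrt{NK}+N$. Substituting this plan into (9),
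$$\sum_{t\le T_0}\big(G^t(B^t)-G^t(A^t)\big)\le\langle w,\mathbf K-\sigma\rangle-\frac12\|w\|^2+\sqrt{NK}+N+Q_+ . \tag{10}$$

**Step IV: Comparison in the closing phase.** Lemma 1 gives
$$G^t(A^t)\ge G^t(A^t\cap B^t)\ge G^t(B^t)-|B^t\setminus A^t| .$$
Also, $\Pr(n\in A^t)=r_nQ^t/P\ge r_n/H$. Therefore
$$E\sum_{t>T_0}\big(G^t(B^t)-G^t(A^t)\big)\le\sum_n\sigma_n\Big(1-\frac{r_n}H\Big). \tag{11}$$

Add (10) and (11), and put $\gamma_n=[1-K_n/H]^+$. Since $w_n=K_n-r_n$, provider $n$ contributes
$$
\begin{aligned}
\frac{w_n(K_n-\sigma_n)}{K_n}-\frac{w_n^2}{2K_n}+\sigma_n\Big(1-\frac{r_n}H\Big)
&=\frac{K_n}2+\frac{r_n\sigma_n(1-K_n/H)-r_n^2/2}{K_n}\\
&\le\frac{K_n}2+\frac{\sigma_n^2\gamma_n^2}{2K_n}
\le\frac{K_n}2+\frac{\sigma_n\gamma_n^2}2 .
\end{aligned}
$$
Finally, $\sum_n\sigma_n\gamma_n^2\le\min\{P,\sum_nK_n\gamma_n^2\}=2\chi K$. The total is at most $\Gamma$.

**Step V: Running time.** Represent slot $\tau$ of a plan by a point $(x,y,z,a)$ with coordinates in $[0,1]$ satisfying
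$$y\le x,\qquad a\le x,\qquad \sum_ny_n+z=W,\qquad \sum_nx_n\le Q^\tau .$$
Here $a$ stands for $E[\mathbf 1_{B^\tau}]$. Give this point the gain $(F^\tau(\emptyset)+U|a|-f^\tau(x,y,z))/D$.

This polytope is integral. For a linear objective, we may take each $a_n$ to be $0$ or $x_n$ according to the sign of its coefficient. In the variables $(x-y,y,z)$, the remaining constraints come from two laminar families, so their matrix is totally unimodular.

The representation therefore has the same optimum as (4), and it is a convex quadratic program of polynomial size. Such programs are solvable exactly in polynomial time [20].

The minimization within a slot has constantly many options per provider and three cardinality constraints. Dynamic programming with three counters solves it, including when $A^t$ or one $x_n$ is fixed. □

### B. Proof of Theorem 2

The feasible set and the credits in a slot do not depend on that slot's bids. Fix the other bids. Let $V_{+n}$ be the optimal value with $x_n=1$, excluding the term $c_n^t$. The threshold $\tau_n=V_{-n}-V_{+n}$ is independent of $n$'s bid.

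Provider $n$ wins if its bid is below $\tau_n$ and loses if it is above. A winner receives $\min\{\bar c,\tau_n\}$. For true cost $c\le\bar c$, every bid thus gives utility either $0$ or $\min\{\bar c,\tau_n\}-c$. Bidding $c$ gives the larger of the two. □

### C. Proof of Theorem 3

For $h,b\in[0,1]$, the function $h\mapsto e^{-(h-b)^2/2}$ is concave. By Jensen's inequality, each sample multiplies the total weight by at most $e^{-\hat\ell/2}$, where $\hat\ell$ is the ensemble's loss on that sample.

The total weight starts a slot at $W$ and ends it at no less than $e^{-C_{\rm inf}^{t*}/2}$. The slot's loss is therefore at most $C_{\rm inf}^{t*}+2\ln W$. Sum over the slots. □

### D. Proof of Theorem 4

Feasibility follows from Theorem 1. In an offline solution attaining $\mathrm{OPT}$, mark exactly $K_n$ wins of each provider $n$. Let $B^t$ be the marked set in slot $t$. Discarding surplus hosted models and the nonnegative switching costs shows that $\mathrm{OPT}\ge\sum_tF^t(B^t)$.

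Our decision in slot $t$ has $f^t=F^t(A^t)$. It hosts $W$ models, so its switching cost is at most $W\bar u$. Applying (2) to both sequences and using Theorem 1 gives
$$E[C_{\rm sys}]\le\mathrm{OPT}+D\Gamma+W\bar uT .$$
Adding Theorem 3 proves the additive bound.

Every feasible solution buys at least $\max\{K,(W-1)T\}$ bids. Hence $C^*\ge\mathrm{OPT}\ge L\kappa T\ge LK$, which gives the stated ratio. □

### E. Proof of Theorem 5

**Step I: Random types.** Let $\omega_0=0$. For $j=1,\dots,J$, let $\omega_j=1-\omega_{j-1}$ with probability $1/j$, and $\omega_j=\omega_{j-1}$ otherwise. Then $\omega_1=1$, and $\Pr(\omega_j=1)=\frac12$ for $j\ge2$. Define
$$g_j=\#\{0\le i<j:\omega_i=0\},\qquad M_j=j\omega_j-g_j .$$

The sequence $M_j$ is a martingale with $M_0=0$:

- If $\omega_{j-1}=0$, then $g_j=g_{j-1}+1$, and $j\omega_j$ has conditional mean $1$.
- If $\omega_{j-1}=1$, then $g_j=g_{j-1}$, and $j\omega_j$ has conditional mean $j-1$.

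Every path probability is a multiple of $1/J!$. Form a list of $N=QJ!$ paths in exactly these proportions, and assign them to providers by a uniformly random bijection. Let $\mu_n=M_J/J$ for provider $n$'s path. Then $|\mu_n|\le1$ and $\sum_n\mu_n=0$.

**Step II: The input.** For a path, let $j^*$ be the last index with $\omega_{j^*}=1$, and call $(g_{j^*},j^*)$ its *last stage*. Present the stages $(g,j)$ in lexicographic order. Stage $(g,j)$ lasts
$$mJ!\cdot\Pr\big((g_{j^*},j^*)=(g,j)\big)$$
slots, so the total length is $T$.

During stage $(g,j)$, a provider bids $L$ if its path has $\omega_j=1$ and $g_j=g$. Otherwise it bids $U$.

Offline, each provider can be bought $m$ times during its last stage, where it bids $L$. The stage lengths allow exactly this with $Q$ winners per slot. Thus $\mathrm{OPT}=LK$.

**Step III: A bound on every purchase.** The pairs $(g_i,i)$ increase lexicographically along a path. At stage $(g,j)$, reveal each provider's path up to the largest $i$ with $(g_i,i)\le(g,j)$. Call this information $\mathcal F$. It determines all bids so far, including the current ones.

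The index $i$ is a stopping time, because $g_{i+1}$ is determined by $\omega_0,\dots,\omega_i$. Given $\mathcal F$, providers with the same revealed prefix receive its continuations in uniformly random order and in exact proportions. Optional stopping therefore gives $E[\mu_n\mid\mathcal F]=M_i/J$.

If $n$ currently bids $L$, then $i=j$ and $M_i=j-g$. Otherwise, $M_i\ge-g_i\ge-g$. In both cases,
$$\mathbf 1\{c_n^t=U\}+E[\mu_n\mid\mathcal F]\ge\beta_t:=\frac{j-g}J\in[0,1]. \tag{12}$$
On every path, $j^*-g_{j^*}=\sum_{i=1}^J\omega_i-1$. Its mean is $(J-1)/2$. By the definition of the stage lengths,
$$Q\sum_t\beta_t=K\,\frac{J-1}{2J}. \tag{13}$$

**Step IV: Summation.** For a fixed input, let $\bar x_n^t$ be the mechanism's probability of buying $n$ in slot $t$. It depends only on bids up to slot $t$. Define
$$X_n=\sum_t\bar x_n^t,\qquad I=K-\sum_nX_n,\qquad Y=\sum_n[X_n-m]^+ .$$
The idle capacity $I$ is nonnegative, and $I+Y=\sum_n[m-X_n]^+\le S$.

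Let $Z$ be the expected number of purchases at price $U$ on this input. Multiply (12) by $\bar x_n^t$, sum over $n$ and $t$, and average over inputs. By (13),
$$E\Big[Z+\sum_n\mu_nX_n\Big]\ge K\frac{J-1}{2J}-E[I].$$
Also, $\sum_n\mu_nX_n=\sum_n\mu_n(X_n-m)\le S+Y$. Hence
$$E[Z]\ge K\frac{J-1}{2J}-2S .$$
The mechanism's expected cost on an input is at least $L(K-I)+(U-L)Z$. Its average over inputs is therefore at least
$$LK+(U-L)K\frac{J-1}{2J}-2US,$$
and some input attains this bound. □

### F. Proof of Proposition 1

Set all bids to $L$, all downloading costs to $\bar u$, $\Delta_n^t=1$, and $e^t=L+\bar u$. For large integers $b$ and $h$, take $N=Wh^b$ and divide time into blocks of $b$ slots.

In each block, start with the set of all providers. In every slot, replace the current set by a uniformly random subset that is smaller by a factor $h$. Hosting is free on this subset and costs $\bar u$ elsewhere.

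Offline, host the final $W$ providers throughout the block. This gives $\mathrm{OPT}\le WLT+W\bar uT/b$.

Online, each hosted model costs at least $L+\bar u$, unless it was hosted in the previous slot and lies in the new subset. The expected number of such models is at most $Q/h$. The expected excess over $\mathrm{OPT}$ is thus at least $\bar uT(W-Q/h-W/b)$. Choose $h$ and $b$ large enough. □

### G. Proof of Corollary 2

Run the hosting rule. Separately, run Algorithms 1 and 2 on the bidding problem with budget $Q-W$ and $U=\bar c$. Buy the union of the two winner sets. This satisfies (1), and the hosting rule contributes at most $\alpha\,\mathrm{OPT}+a_0$.

Let $b_n^t$ indicate the marked wins of the offline solution in Appendix D, and put $\gamma=1-W/Q$. The matrix $\gamma b$ has slot totals at most $Q-W$ and provider totals at most $K_n$. By integrality of the bipartite $b$-matching polytope, it is a mixture of comparators allowed in Theorem 1.

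That theorem and (2) bound the expected bidding cost by
$$\bar cK-\gamma\sum_{t,n}(\bar c-c_n^t)b_n^t+(\bar c-L)\Gamma'\le(1-\gamma)\bar cK+\gamma\,\mathrm{OPT}+(\bar c-L)\Gamma' .$$
Adding the two costs proves the claim. □
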